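# The Weakest Signal That Model-Free Feature Screening Can Retain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening procedure should keep every covariate that is marginally dependent on the response and admit few others. We determine, up to constants, how strong this dependence must be for sure screening and false discovery rate (FDR) control to hold together. The data are i.i.d. with continuous marginals, and the signal is the Dette–Siburg–Stoimenov coefficient. The only regularity assumed is a bound on the modulus of variation of the conditional distribution function. One formula covers every modulus, sample size $n$ and dimension $p$ with $\log(ep)\le n$. Under bounded variation it gives $\{\log(ep)\}^{1/4}n^{-3/4}+\log(ep)/n$. By contrast, each quadratic rank statistic, including the sliced independence estimate with any slice size, is blind to some such signals as soon as their size is $o(n^{-2/3})$. We give a tuning-free rank procedure that attains the boundary for all moduli at once when $p\ge\log n$. It controls the FDR in finite samples under arbitrary dependence, and it costs $O(n\log^2n)$ per covariate after a data-free tabulation.

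## 1. Introduction

Sure independence screening (Fan and Lv, 2008) ranks covariates by their marginal dependence on the response and keeps those above a threshold. Deng and Zhang (2022) asked that such a procedure be model-free, monotone invariant and of nearly linear cost. They also asked that its threshold control the FDR without losing any active covariate. Their SIT-BY procedure combines the sliced independence test (SIT) of Zhang, Chen and Zhu (2022) with the rule of Benjamini and Yekutieli (2001).

Their main regularity condition is that the conditional distribution function of the response has total variation of order $r$. The condition comes from sliced inverse regression (Hsing and Carroll, 1992; Zhu and Ng, 1995). It suits the problem because variation, unlike Hölder or Sobolev smoothness, survives monotone transformations. Under it, their theory separates active from inactive covariates only for signals of order at least $(\log p)^{1/2}n^{-\min(1/2,\,1-r)}$. Their FDR bound is asymptotic and requires the number of active covariates to be much larger than $n^{-1/3}p\log p$. It has remained open how weak a signal can be screened at all, and whether slicing reaches that limit.

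We answer both questions. For an arbitrary modulus of variation we find the exact order of the minimal signal, with a lower bound that holds for all procedures. In the order-$r$ classes the answer changes form at $r=1/2$ and $r=3/4$. For $r<1/2$ and polynomially growing $p$, every quadratic rank statistic misses the boundary by a power of $n$. We close the gap by adding to the sliced statistic those within-slice contrasts that exceed a depth-dependent threshold.

Several earlier ideas are used.

- Minimax testing over smooth classes is treated by Ingster and Suslina (2003). Lepski and Spokoiny (1999) found the effect of spatial inhomogeneity in Gaussian white noise. For $r\le3/4$ our powers of $n$ agree with their Gaussian rates over the corresponding Besov classes.
- Tests based on thresholded wavelet coefficients go back to Spokoiny (1996) and Fan (1996).
- Diakonikolas, Kane and Nikishkin (2015) showed that two-sample testing with $k$ crossings, at fixed separation, takes order $k^{4/5}$ observations. At scales finer than $1/n$ we follow them in using adjacent observations, cells that reveal nothing unless they hold three points, and Ramsey's theorem.
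- Our threshold is the e-BH rule of Wang and Ramdas (2022).

For independence testing, Berrett, Kontoyiannis and Samworth (2021) and Kim, Balakrishnan and Wasserman (2022) obtained minimax rates for smooth joint densities. The power of the coefficient of Chatterjee (2021) and of its refinements was studied by Auddy, Deb and Nandy (2021), Lin and Han (2023), and Azadkia and Dette (2026). These works do not give the boundary over variation classes or its dependence on $p$.

Section 2 introduces the statistic and bounds its power. Section 3 adds the threshold and proves optimality. Section 4 gives explicit rates and the limitation of quadratic statistics, and Section 5 concludes. The proofs are in the Supplement.

## 2. A Refined Sliced Screening Procedure

### 2.1 A general framework

We observe $n\ge16$ independent copies of $(X_1,\dots,X_p,Y)$. Throughout, each variable has a continuous distribution function, and the joint law is otherwise arbitrary. For a generic pair $(X,Y)$ put $U=F_X(X)$ and $V=F_Y(Y)$, and define
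$$s(t;u)=\mathrm{pr}(V\le t\mid U=u),\qquad v(t)=\mathrm{var}\{s(t;U)\},\qquad \omega=6\int_0^1v(t)\,dt .$$
This is the coefficient of Dette, Siburg and Stoimenov (2013), which SIT estimates. It vanishes exactly under independence.

Write $\omega_k$ for the coefficient of $(X_k,Y)$. The active and inactive sets are $\mathcal A=\{k:\omega_k>0\}$ and $\mathcal I=\{k:\omega_k=0\}$. Thus inactive means marginally independent of $Y$, as the FDR argument of Deng and Zhang (2022) also requires.

A *modulus* is a nondecreasing function $\nu:\{1,2,\dots\}\to[1,\infty)$; see Chanturiya (1974). The law of $(X,Y)$ belongs to $\mathcal P(\nu)$ if some regular version of $s$ satisfies
$$\sum_{j=1}^N|s(t;u_j')-s(t;u_j)|\le\nu(N)$$
for all $t$, all $N$ and all $u_1\le u_1'\le u_2\le\dots\le u_N'$. Every law satisfies this with $\nu(N)=N$, and every stochastically monotone law with $\nu\equiv1$. For a bounded covariate, total variation of order $r$ implies it with $\nu(N)=\nu_0N^r$.

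Call a vector $a$ with entries in $[0,1]$ *admissible* if any $N$ of its entries have sum at most $\nu(N)$. The oscillations of $s(t;\cdot)$ over disjoint intervals form an admissible vector. Admissibility is preserved by decreasing or deleting entries, appending zeros, and splitting an entry into several pieces. For integers $H\ge1$ and real $\ell\ge1$, define
$$\mathcal G(H)=\max\Big\{\frac1H\sum_{j=1}^Ha_j^2:\ a\in[0,1]^H\text{ admissible},\ \max_ja_j^2\le \frac Hn\Big\},$$
$$\mathcal N(H)=\frac{(H\ell)^{1/2}}{n}\max\{1,(H/n)^{3/2}\},$$
$$\rho_\nu(\ell)=\frac{\ell}{n}+\sup_{H\ge1}\min\{\mathcal G(H),\mathcal N(H)\}.\tag{1}$$
Informally, $\mathcal G(H)$ is the largest signal that can be spread over $H$ cells with no cell individually visible. The quantity $\mathcal N(H)$ is the noise level when $H$ cells are pooled at significance $e^{-\ell}$. Clearly $\rho_\nu(\ell)\le\rho_\nu(K\ell)\le K\rho_\nu(\ell)$ for $K\ge1$.

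### 2.2 Refined sliced statistics

In constructing the procedure we take $n$ to be a power of two. Otherwise we keep the first $2^{\lfloor\log_2n\rfloor}$ observations, which increases (1) by a factor of at most 6.

Sort the sample by $X$, and let $R_1,\dots,R_n$ be the ranks of the responses in this order. For $0\le m\le n$, let $B^{(m)}$ be the binary vector with entries $1(R_i\le m)$.

For a dyadic interval $I\subseteq\{1,\dots,n\}$ with $|I|\ge2$, let $\phi_I$ be the Haar vector. It equals $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and zero elsewhere. Put $Z_I=\langle\phi_I,B\rangle$. For powers of two $1\le b\le c\le n$, define
$$Q_{b,c}(B)=\sum_{|I|>c}Z_I^2+\sum_{b<|I|\le c}g(|Z_I|-\tau_I),\tag{2}$$
where
$$\tau_I=\{\log(2c/|I|)\}^{1/2},\qquad g(x)=\{x_+^3-(x-1)_+^3\}/3 .$$
The first sum in (2) is the between-slice sum of squares for slices of size $c$. Summed over $B=B^{(m)}$, it is an affine function of SIT, computed with the responses as reference sample. The second sum collects the large contrasts inside the slices. The function $g$ is a smoothed version of $x_+^2$.

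Let $\mu_{b,c}(y)$ be the mean of $Q_{b,c}(B)$ for i.i.d. Bernoulli($y$) entries, and let $\bar B$ be the average entry of $B$. Define
$$D_{b,c}(B)=\big\{Q_{b,c}(B)^{1/2}-\mu_{b,c}(\bar B)^{1/2}-\tfrac12\big\}_+,\qquad
W_{b,c}=\frac1{2(n+1)}\sum_{m=0}^n\exp\{D_{b,c}(B^{(m)})^2/4\}.$$
For scales finer than the spacing of the data we use Chatterjee's coefficient:
$$\xi=1-\frac3{n^2-1}\sum_{i<n}|R_{i+1}-R_i|,\qquad W_{\rm adj}=\tfrac12\exp(n\xi_+^2/81).$$
We call $W_{\rm adj}$ and the $W_{b,c}$ the *components*. There are $M=O(\log^2n)$ of them. Our screening utility is their average $\overline W$, which is invariant under strictly monotone transformations of either variable.

**Proposition 1.** *If $X$ and $Y$ are independent, every component has expectation at most one.*

Passing from $B^{(m)}$ to $B^{(m+1)}$ changes one contrast of each length. Keeping a running sum for each length and each $c$ therefore gives $\overline W$ in $O(n\log^2n)$ operations. The numbers $\mu_{b,c}(m/n)$ involve only differences of binomial variables. They can be tabulated once, without the data, in $O(n^2\log n)$ arithmetic operations.

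### 2.3 Feature screening via refined sliced statistics

Let $\overline W_k$ be the utility of $(X_k,Y)$. Fix $\ell\ge1$ and consider the following conditions.

**(C1)** For each $k\in\mathcal A$, the law of $(X_k,Y)$ lies in $\mathcal P(\nu_k)$.

**(C2)** For each $k\in\mathcal A$, $\omega_k\ge C_0\rho_{\nu_k}(\ell)$.

The moduli may differ between covariates and may depend on $n$. The utility does not use them.

**Theorem 1.** *There is a universal constant $C_0$ for which the following hold.*

*(i) Detection. For every modulus $\nu$ there is a component $W_*$, determined by $(n,\nu,\ell)$, such that*
$$\mathrm{pr}(W_*<e^{\ell})\le e^{-2\ell}$$
*under every law in $\mathcal P(\nu)$ with $\omega\ge C_0\rho_\nu(\ell)$.*

*(ii) Sure Screening Property. Under (C1) and (C2),*
$$\mathrm{pr}\Big(\min_{k\in\mathcal A}\overline W_k\ge e^\ell/M\Big)\ge1-|\mathcal A|e^{-2\ell}.$$

*(iii) Rank Consistency Property. Under (C1) and (C2),*
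$$\mathrm{pr}\Big(\min_{k\in\mathcal A}\overline W_k>\max_{k\in\mathcal I}\overline W_k\Big)\ge1-|\mathcal A|e^{-2\ell}-|\mathcal I|Me^{-\ell}.$$

The key step is deterministic (Lemma 2). For a suitable slice size, the contrasts lost to thresholding carry a total signal of order at most $\rho_\nu(\ell)$, summed over all depths. This holds for every modulus and costs no logarithmic factor.

## 3. Data-adaptive Threshold and Optimality

### 3.1 Sure screening and finite-sample FDR control

The FDR of a selected set $\widehat{\mathcal A}$ is $E\{|\widehat{\mathcal A}\cap\mathcal I|/\max(1,|\widehat{\mathcal A}|)\}$. For a level $q\in(0,1)$, put
$$L_q=\inf\big\{L>0:\ L\max(1,|\{k:\overline W_k\ge L\}|)\ge p/q\big\},\qquad \widehat{\mathcal A}_q=\{k:\overline W_k\ge L_q\}.$$

**Theorem 2.**

*(i) FDR Control. For all $n$, $p$ and joint laws, $\mathrm{FDR}(\widehat{\mathcal A}_q)\le q|\mathcal I|/p$.*

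*(ii) Sure Screening Property. If (C1) and (C2) hold with $\ell\ge\log(Mp/q)$, then $\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A}_q)\ge1-|\mathcal A|e^{-2\ell}$.*

Neither part restricts the number of active covariates or the dependence among covariates.

### 3.2 A matching lower bound

The next result applies to every procedure, including those that are randomized, computationally unrestricted or not based on ranks.

**Theorem 3.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $\nu$ be a modulus, let $\log(ep)\le n$, and let $\widehat{\mathcal A}$ be any procedure. Then there is a law with bounded, mutually independent covariates and exactly one active covariate $X_k$, such that $(X_k,Y)$ has law in $\mathcal P(\nu)$, $\omega_k\ge c_\eta\rho_\nu\{\log(ep)\}$, and the following hold.*

*(i) FDR Thresholds. If the procedure has FDR at most $q$ whenever all $p+1$ variables are independent, then $\mathrm{pr}(k\in\widehat{\mathcal A})\le q+\eta$.*

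*(ii) Hard Thresholds. If always $|\widehat{\mathcal A}|\le d$, then $\mathrm{pr}(k\in\widehat{\mathcal A})\le(ep)^\eta(d/p)^{1/2}+\eta$.*

In the law constructed, $X_k$ is also the only active covariate in the conditional sense.

Fix $q,\eta>0$ with $q+\eta<1$. Let $\omega^\star(n,p,\nu)$ be the infimum of those $w$ for which some procedure meets two requirements:

- its FDR is at most $q$ under every law;
- it retains all of $\mathcal A$ with probability at least $1-\eta$ whenever every active pair lies in $\mathcal P(\nu)$ and has $\omega_k\ge w$.

**Corollary 1.** *For every modulus $\nu$, every $n\ge16$ and every $p\ge1$ with $\log(ep)\le n$,*
$$\omega^\star(n,p,\nu)\asymp\rho_\nu\{\log(ep)\},$$
*with constants depending only on $q$ and $\eta$. If $p\ge\log n$, the single procedure $\widehat{\mathcal A}_q$ attains this order for all $\nu$.*

The case $p=1$ gives the minimax rate for testing independence against $\mathcal P(\nu)$.

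## 4. Explicit Rates and Comparison

**Corollary 2.** *Let $\nu(N)=\nu_0N^r$ with $\nu_0\ge1$ and $0\le r<1$, and let $1\le\ell\le n$. Then $\rho_\nu(\ell)\asymp\ell/n+\psi_r$, with constants depending only on $\nu_0$ and $r$, where $\psi_r$ is as follows.*

| Order of variation | $\psi_r$ |
|---|---|
| $0\le r<1/2$ | $n^{-1}(n\ell)^{1/(4-2r)}$ |
| $r=1/2$ | $\{n^{-2}\ell\log(e+n/\ell^2)\}^{1/3}$ |
| $1/2<r\le3/4$ | $(\ell/n^2)^{(2-2r)/(5-4r)}$ |
| $3/4<r<1$ | $(\ell/n^2)^{(2-2r)/(5-4r)}+(\ell/n^5)^{(1-r)/(4-2r)}$ |

For polynomially growing $p$, every row improves the signal requirement of Deng and Zhang (2022) by a power of $n$. In the first row, no sharper analysis of SIT could reach the boundary, as we now show.

A *quadratic rank statistic* has the form $T=\sum_{i\ne j}w_{ij}\,d(R_i,R_j)$, where $w$ and $d$ are symmetric nonrandom arrays that may depend on $n$. Up to affine changes, this class contains SIT with any slice size and Chatterjee's coefficient. It also contains the unbiased distance covariance and kernel covariance statistics computed from ranks.

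**Proposition 2.** *Let $T$ be a quadratic rank statistic with variance $\sigma^2>0$ under independence, and let $H\le n$ be a positive integer. There is a law in $\mathcal P(1)$ with $\omega=1/(8H)$ under which the distribution of $T/\sigma$ is within Wasserstein-1 distance $Cn\omega^{3/2}$ of its distribution under independence. The constant $C$ is universal.*

For such a law with $\omega=o(n^{-2/3})$, the statistic behaves asymptotically as if the covariate were inactive. Even when $\omega\asymp n^{-2/3}$, the covariate is lost by any cutoff that lies a diverging number of null standard deviations from the null mean. For polynomially growing $p$, our procedure retains it down to the order $(\log n)^{1/4}n^{-3/4}$.

## 5. Concluding Remarks

Formula (1) gives the signal needed for sure screening with FDR control under any variation constraint. For $p\ge\log n$, it costs only a constant factor to require monotone invariance, nearly linear work per covariate and adaptation to the modulus.

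The results have three limitations. They concern marginal dependence, so they do not remove covariates that depend on the response only through others. For $p<\log n$, we attain the boundary only with the modulus known. Finally, the constants in the proofs are large, and we make no claim about performance in small samples.

## References

Auddy, A., Deb, N. and Nandy, S. (2021). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. arXiv:2104.15140.

Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Berrett, T., Kontoyiannis, I. and Samworth, R. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

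Chanturiya, Z. (1974). The modulus of variation of a function and its application in the theory of Fourier series. *Soviet Math. Dokl.* 15.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

Deng, L. and Zhang, Y. (2022). Model-free, monotone invariant and computationally efficient feature screening with data-adaptive threshold. arXiv:2207.13522.

Dette, H., Siburg, K. and Stoimenov, P. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Statist.* 40.

Diakonikolas, I., Kane, D. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538.

Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.* 91.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

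Graham, R., Rothschild, B. and Spencer, J. (1990). *Ramsey Theory*, 2nd ed. Wiley.

Hsing, T. and Carroll, R. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* 20.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

Lepski, O. and Spokoiny, V. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.

Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.

Zhang, Y., Chen, C. and Zhu, L. (2022). Sliced independence test. *Statist. Sinica* 32.

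Zhu, L.-X. and Ng, K. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* 5.

---

# Supplement

The letters $C$ and $\kappa$ denote positive universal constants that may change from line to line. We write $U_{(i)}$ for the ordered covariate values and $V_{[i]}$ for the accompanying responses. The symbol $E_s$ denotes expectation when the $B_i$ are independent Bernoulli($s_i$) variables.

We use two concentration inequalities (Boucheron, Lugosi and Massart, 2013, Theorems 6.10 and 7.12). If $f$ is a convex 1-Lipschitz function of independent $[0,1]$-valued variables, then
$$\mathrm{pr}(f>Ef+x)\le e^{-x^2/2},\qquad \mathrm{pr}(|f-\mathrm{med}f|>x)\le4e^{-x^2/4}.\tag{S.1}$$
For $f\ge0$, the second bound gives $(Ef^2)^{1/2}\le\mathrm{med}f+4$. Hence
$$\mathrm{pr}\{f<(Ef^2)^{1/2}-4-x\}\le4e^{-x^2/4}.\tag{S.2}$$

## A. Proof of Theorem 1

Part (ii) follows from (i), the bound $\overline W\ge W_*/M$ and a union bound. Part (iii) then follows from Proposition 1 and Markov's inequality.

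For (i), it suffices to obtain the bound $15e^{-2\ell}$. We may then replace $\ell$ by $3\ell$ and $C_0$ by $3C_0$.

**Step 1. Choice of scale.** Write $\rho=\rho_\nu(\ell)$, so that $n\rho\ge\ell$. Let $H$ be the smallest power of two with $(H\ell)^{1/2}\ge4n\rho$. Then
$$H\ge16n\rho,\qquad (H\ell)^{1/2}\le6n\rho,\qquad \mathcal G(H)\le\rho .\tag{A.1}$$
The last inequality follows from (1), because $\mathcal N(H)>\rho$.

**Step 2. The case $H>n/2^{10}$.** Here (A.1) gives $\mathcal N(n)=(\ell/n)^{1/2}\le192\rho$. Let $H'$ be the smallest integer with $H'\ge n$ and $\mathcal N(H')>\rho$. Then $\mathcal G(H')\le\rho$. Also $\mathcal N(H')\le192\rho$, since either $H'=n$ or $\mathcal N(H')\le4\mathcal N(H'-1)\le4\rho$.

We have $(n/H')^2=(\ell/n)^{1/2}/\mathcal N(H')$. So Lemma 4 gives, with probability at least $1-3e^{-2\ell}$,
$$\xi\ge(\ell/n)^{1/2}\{\kappa(C_0-6)-C\}.$$
For large $C_0$ this implies $W_{\rm adj}\ge e^\ell$.

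**Step 3. The case $H\le n/2^{10}$, at one response threshold.** Take $c=n/H$ and $b=2^{10}$, and drop these subscripts. Put $x(t)=v(t)/\rho$. Fix $t$ with $x=x(t)\ge C_1$, where $C_1$ is a large universal constant.

Let $B(t)$ have entries $1(V_{[i]}\le t)$. Given the covariate values, these are independent Bernoulli variables with means $s_i=s(t;U_{(i)})$. Outside an event of probability $7e^{-2\ell}$, the following three bounds hold.

(a) $\|s-\bar s\|^2\ge nv(t)/4$. Indeed, in the original order of the sample,
$$\|s-\bar s\|^2\ge\frac12\sum_{i\le n/2}\{s(t;U_{2i})-s(t;U_{2i-1})\}^2 .$$
The sum has independent terms in $[0,1]$ and mean $nv(t)\ge16\ell$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-2\ell}$.

(b) $|\bar B(t)-\bar s|\le(\ell/n)^{1/2}$, by Hoeffding's inequality.

(c) $Q\{B(t)\}^{1/2}\ge(E_sQ)^{1/2}-4-(8\ell)^{1/2}$, by Lemma 1 and (S.2).

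By (a), (b), (A.1) and Lemmas 1 and 3,
$$E_sQ-\mu\{\bar B(t)\}\ge\frac{nv(t)}{16}-Cn\rho-CH(\ell/n)^{1/2}\ge\Delta:=\frac{xn\rho}{32}.$$
For $0\le\mu\le H$,
$$(\mu+\Delta)^{1/2}-\mu^{1/2}\ge\tfrac13\min(\Delta^{1/2},\Delta H^{-1/2}).$$
Moreover, $\Delta\ge x\ell/32$ and $\Delta H^{-1/2}\ge x\ell^{1/2}/192$. With (c), this gives $D\{B(t)\}^2\ge\kappa x\ell$ when $C_1$ is large. Enlarging $C_1$ again, we obtain, with probability at least $1-7e^{-2\ell}$,
$$\exp[D\{B(t)\}^2/8]\ge x(t)e^{4\ell}.\tag{A.2}$$

**Step 4. Averaging over thresholds.** Choose $C_0\ge6(C_1+1)$. The measure $x(t)1\{x(t)\ge C_1\}\,dt$ then has total mass at least one. By Fubini's theorem and Markov's inequality, with probability at least $1-14e^{-2\ell}$, the set of $t$ satisfying (A.2) carries at least half of this mass. On that event,
$$\int_0^1\exp[D\{B(t)\}^2/8]\,dt\ge e^{4\ell}/2 .$$

Let $d_0,\dots,d_n$ be the spacings of the uniform sample $V_1,\dots,V_n$. On the $m$th spacing, $B(t)=B^{(m)}$. The Cauchy–Schwarz inequality therefore gives
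$$e^{8\ell}/4\le2W_{b,c}\,(n+1)\sum_md_m^2 .$$
The variable $(n+1)\sum_md_m^2$ has mean at most 2, so it exceeds $2e^{2\ell}$ with probability at most $e^{-2\ell}$. Hence $W_{b,c}\ge e^{6\ell}/16\ge e^\ell$ with probability at least $1-15e^{-2\ell}$. ∎

## B. Proof of Proposition 1

If $\mathrm{pr}(Z>x)\le e^{-x^2/2}$ for all $x>0$, then integration gives
$$E\exp(Z_+^2/4)\le2.\tag{B.1}$$

Fix $b$, $c$ and $0<m<n$. Under independence, $B=B^{(m)}$ is uniform among binary vectors with $m$ ones. Draw an independent $m'\sim\mathrm{Binomial}(n,m/n)$. Flip $|m'-m|$ uniformly chosen zeros or ones of $B$ to obtain a vector $B'$ with $m'$ ones. Then $B'$ has i.i.d. Bernoulli($m/n$) entries.

Put $\gamma=E|m'-m|/2$. The vector $E(B'\mid B)-B$ equals $-\gamma/m$ at the ones of $B$ and $\gamma/(n-m)$ at the zeros. Its squared norm is $\gamma^2n/\{m(n-m)\}\le1/4$. Lemma 1 and Jensen's inequality now give
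$$Q(B)^{1/2}-\tfrac12\le E\{Q(B')^{1/2}\mid B\}.$$
Also $E\{Q(B')^{1/2}\}\le\mu(m/n)^{1/2}$. Apply Jensen's inequality to the convex nondecreasing function $\exp(x_+^2/4)$, followed by (S.1) and (B.1). This yields $E\exp\{D(B)^2/4\}\le2$. For $m\in\{0,n\}$ we have $D=0$. Thus $EW_{b,c}\le1$.

Under independence, $E\xi=0$ and the $V_{[i]}$ are independent. Changing one of them changes at most two terms $|R_{i+1}-R_i|$ by at most $n-1$ each, and every other term by at most one. So $\xi$ changes by at most $9/n$. By McDiarmid's inequality, (B.1) applies to $Z=2n^{1/2}\xi/9$, and $EW_{\rm adj}\le1$. ∎

## C. Proof of Theorem 2

The count $|\{k:\overline W_k\ge L\}|$ is nonincreasing in $L$, so the inequality defining $L_q$ holds at $L_q$ itself. Consequently
$$\frac{1(k\in\widehat{\mathcal A}_q)}{\max(1,|\widehat{\mathcal A}_q|)}\le\frac{q\overline W_k}{p}.$$
Summing over $\mathcal I$ and using Proposition 1 proves (i). Part (ii) follows from Theorem 1(ii), because $L_q\le p/q\le e^\ell/M$. ∎

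## D. Proofs of Theorem 3 and Corollary 1

Put $\ell=\log(ep)$ and $\rho=\rho_\nu(\ell)$.

**Step 1. The alternatives.** Let $\chi$ equal $1$ on $[0,1/2)$, $-1$ on $[1/2,1)$, and zero elsewhere. Take an admissible $a\in[0,1]^H$ and $0<\epsilon\le1/2$, and write $\bar a^2=H^{-1}\sum_j a_j^2$. With independent uniform signs $\zeta_j$ and an independent uniform permutation $\pi$, set
$$f(u)=\epsilon\sum_{j=1}^H\zeta_ja_{\pi(j)}\chi(Hu-j+1).$$
Given $f$, let $(U,V)$ have density $1+f(u)\chi(y)$ at $(u,y)\in[0,1)^2$. Both marginals are uniform, and
$$s(t;u)=t+f(u)\min(t,1-t),\qquad \omega=\epsilon^2\bar a^2/2 .$$

This law lies in $\mathcal P(\nu)$. To see it, take $N$ nonoverlapping intervals and discard those on which $f$ has zero increment. The remaining left endpoints lie in distinct half-cells of the grid of mesh $1/H$. The sum of $|f|$ over them is therefore at most $2\epsilon\nu(N)$. The same holds for the right endpoints. So the absolute increments of $s(t;\cdot)$ sum to at most $2\epsilon\nu(N)\le\nu(N)$.

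If $\ell/n\ge\rho/3$, choose $H=1$ and $a_1^2=\ell/n$. Otherwise, by (1) and after shrinking a maximizing vector, we can choose $H$ and $a$ with
$$\max_ja_j^2\le H/n,\qquad \rho/3\le\bar a^2\le\mathcal N(H).\tag{D.1}$$
In both cases $\omega\ge\epsilon^2\rho/6$.

**Step 2. A second moment bound.** Observe only the $V_i$ and the ranks of the $U_i$. Let $\Lambda$ be the likelihood ratio of the mixture over $f$ against independence. We claim that
$$E_0\Lambda^2\le\exp(C_2\epsilon^2\ell)\tag{D.2}$$
for a universal $C_2$. We use Maclaurin's inequality: for $y_j\ge0$ with average $\bar y$, we have $E\prod_{j\in J}y_{\pi(j)}\le\bar y^{|J|}$.

Revealing the $U_i$ can only increase the second moment. Thus $E_0\Lambda^2\le E\exp(n\langle f,f'\rangle)$, where $f'$ is an independent copy of $f$. This proves (D.2) for the first choice in Step 1.

Suppose that (D.1) holds and $H\le16n$. Put $y_j=na_j^2/H\le1$. Averaging over the signs and then expanding the product gives
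$$E_0\Lambda^2\le E\prod_j\cosh\{\epsilon^2(y_jy_{\pi(j)})^{1/2}\}\le E\prod_j(1+\epsilon^4y_jy_{\pi(j)})\le\exp(\epsilon^4H\bar y^2).$$
Since $H\bar y^2=n^2\bar a^4/H\le16^3\ell$, (D.2) follows.

Suppose finally that (D.1) holds and $\lambda=n/H<1/16$. Order statistics are independent of ranks, so
$$\Lambda=\sum_{S\subseteq\{1,\dots,n\}}\gamma(S)\prod_{i\in S}\chi(V_{[i]}),\qquad \gamma(S)=E\prod_{i\in S}f(U_{(i)}).$$
Hence $E_0\Lambda^2=\sum_S\gamma(S)^2$.

Call the indices $i$ whose $U_{(i)}$ lie in one cell a *block*. Given $\pi$ and the cell counts, different blocks contribute independent factors to $\gamma(S)$. A block that meets $S$ falls into one of three cases.

- If it meets $S$ in one index, its factor has mean zero, because of the random sign.
- If it has size two and lies in $S$, its factor has mean zero, because $\int\chi=0$.
- Otherwise it has size at least three, and its factor is at most $\epsilon^2a_{\pi(j)}^2$ in absolute value, where $j$ is its cell.

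Any $d$ spacings of the $U_i$ have joint density at most $n^d$. So a given family $\mathcal F$ of disjoint integer intervals consists of blocks with probability at most $\prod_{J\in\mathcal F}\lambda^{|J|-1}$. Averaging over $\pi$ by Maclaurin's inequality, we get
$$|\gamma(S)|\le\sum_{\mathcal F}\prod_{J\in\mathcal F}\epsilon^2\bar a^2\lambda^{|J|-1}.$$
Here $\mathcal F$ runs over the families of disjoint intervals of length at least three that cover $S$ and whose members all meet $S$.

Squaring and summing over $S$ gives a sum over triples $(S,\mathcal F,\mathcal F')$. Join two intervals of a triple when they intersect. The connected clusters occupy disjoint integer intervals, and each cluster contains a member of both families. If a cluster occupies $k$ indices, then $k\ge3$, and any two consecutive indices in it share a member. Its weight is therefore at most $(\epsilon\bar a)^4\lambda^{\max(4,k-1)}$.

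On a given interval of length $k$ there are at most $8^k$ clusters. Indeed, a cluster is determined by its part of $S$ and by the consecutive pairs that each family joins. Therefore
$$E_0\Lambda^2\le\exp\Big\{n(\epsilon\bar a)^4\sum_{k\ge3}8^k\lambda^{\max(4,k-1)}\Big\}\le\exp(C\epsilon^4n\lambda^4\bar a^4).$$
By (D.1), $n\lambda^4\bar a^4\le\ell$. This proves (D.2).

**Step 3. Rank procedures.** Let $P_0$ make all $p+1$ variables independent and uniform. Under $P_{k,f}$, the $k$th covariate and the response have the law of Step 1, and the other covariates are independent uniform noise. Let $P_k$ be the mixture over $f$ of the corresponding sample laws. Choose $\epsilon$, depending only on $\eta$, so that $z=C_2\epsilon^2\le\eta^2/4$.

Let $\widehat{\mathcal A}^*$ be a procedure that sees only the responses and the ranks of each covariate. Under $P_0$, the likelihood ratios $\Lambda_1,\dots,\Lambda_p$ of these data are conditionally independent given the responses, each with conditional mean one. By (D.2), their average has variance at most $\{(ep)^z-1\}/p\le ez$. Hence
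$$\frac1p\sum_kP_k(k\in\widehat{\mathcal A}^*)\le P_0(\widehat{\mathcal A}^*\ne\emptyset)+\eta/2 .\tag{D.3}$$
If $|\widehat{\mathcal A}^*|\le d$, the Cauchy–Schwarz inequality and (D.2) also give
$$\frac1p\sum_kP_k(k\in\widehat{\mathcal A}^*)\le(ep)^{z/2}(d/p)^{1/2}.\tag{D.4}$$

**Step 4. Arbitrary procedures.** The product Ramsey theorem (Graham, Rothschild and Spencer, 1990, Section 5.1) states the following. For any finite colouring of the $p$-tuples of $n$-element sets of positive integers, and any $N\ge n$, there are $N$-element sets $S_1,\dots,S_p$ such that all tuples whose $k$th member lies in $S_k$ for every $k$ have the same colour.

Let $\mathbf z$ be an $n\times p$ integer matrix and let $\boldsymbol\sigma\in\{\pm1\}^n$. Run $\widehat{\mathcal A}$ on the covariates $\mathbf z$ plus independent uniform $[0,1)$ noise, with independent responses uniform on the sets $\{\chi=\sigma_i\}$. Denote the law of its output by $K(\mathbf z,\boldsymbol\sigma)$.

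Partition the laws on subsets of $\{1,\dots,p\}$ into finitely many classes of total variation diameter at most $\eta/8$. Given a $p$-tuple of $n$-element sets, each of the $(n!)^p$ rank patterns arranges them into the columns of a matrix $\mathbf z$. Colour the tuple by the list of classes of $K(\mathbf z,\boldsymbol\sigma)$, over all patterns and all $\boldsymbol\sigma$.

Take $N\ge8pn^2/\eta$ to be a multiple of $2H$, and write $S_k=\{z_{k,0}<\dots<z_{k,N-1}\}$. Transform the $k$th covariate by the strictly increasing map
$$u\mapsto z_{k,\lfloor Nu\rfloor}+Nu-\lfloor Nu\rfloor .$$
The new covariates are bounded and have continuous distribution functions. The signal and membership of $\mathcal P(\nu)$ are unchanged.

Under $P_0$ and every $P_{k,f}$, the output law given the integer parts $\mathbf z$ and the signs $\boldsymbol\sigma=(\chi(V_i))_i$ is $K(\mathbf z,\boldsymbol\sigma)$. With probability at least $1-\eta/8$, no column of $\mathbf z$ has a tie.

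Define $\widehat{\mathcal A}^*$ by sampling from $K(\mathbf z^*,\boldsymbol\sigma)$, where column $k$ of $\mathbf z^*$ lists the first $n$ elements of $S_k$ in the observed rank order. This is a procedure of the kind treated in Step 3, and it inherits any bound on $|\widehat{\mathcal A}|$. Under each of the laws above, the distributions of the two outputs differ by at most $\eta/4$ in total variation.

Under $P_0$, the FDR equals $P_0(\widehat{\mathcal A}\neq\emptyset)$. So (D.3) and (D.4) give the bounds of Theorem 3 on average over $(k,f)$, and therefore for some $(k,f)$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 3(i), with $(1-q-\eta)/2$ in place of $\eta$.

For the upper bound, take $\ell=\log\{ep/(q\eta)\}$ and use the component $W_*$ in place of $\overline W$. The argument of Section C gives FDR at most $q$. By Theorem 1(i), some active covariate is lost with probability at most $pe^{-2\ell}\le\eta$.

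If $p\ge\log n$, apply Theorem 2 instead, with $\ell=\log\{eMp/(q\eta)\}$. In both cases $\ell$ is at most a constant multiple of $\log(ep)$, with a constant depending only on $q$ and $\eta$. ∎

## E. Proofs of Corollary 2 and Proposition 2

**Proof of Corollary 2.** Put $\beta=1-r$. The $j$th largest entry of an admissible vector is at most $\nu_0j^{-\beta}$. This gives the upper bound in
$$\mathcal G(H)\asymp H^{-1}\sum_{j\le H}\min(H/n,j^{-2\beta}).$$
For the lower bound when $r>0$, take $a_j=r\min\{(H/n)^{1/2},j^{-\beta}\}$. When $r=0$, take $K=\min\{H,\lceil(n/H)^{1/2}\rceil\}$ entries equal to $\min\{(H/n)^{1/2},1/K\}$ and the rest zero.

Let $H_1=n^{1/(2\beta+1)}$. For $H\le H_1$ we get $\mathcal G(H)\asymp H/n$. For $H\ge H_1$,
$$\mathcal G(H)\asymp\begin{cases}\min\{n^{-1}(n/H)^{1/(2\beta)},H^{-1}\},&\beta>1/2,\\ H^{-1}\log(eH^2/n),&\beta=1/2,\\ H^{-2\beta},&\beta<1/2.\end{cases}$$
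Up to constants, $\mathcal G$ thus increases to $H_1/n$ and then decreases.

If $\ell\ge H_1$, then $\rho_\nu(\ell)\asymp\ell/n$ and $\psi_r\lesssim\ell/n$. If $\ell<H_1$, the supremum in (1) has the order of the value at which the decreasing branch meets $\mathcal N$. The three cases are as follows.

- For $\beta>1/2$, they meet at $H\asymp(n\ell^{-\beta})^{1/(1+\beta)}$. This gives the first row of the table.
- For $\beta=1/2$, put $y=H^2/n$. They meet when $y^{3/4}/\log(ey)\asymp(n/\ell^2)^{1/4}$, so $\log(ey)\asymp\log(e+n/\ell^2)$. The cube of the common value is of order $\mathcal G\mathcal N^2\asymp n^{-2}\ell\log(ey)$.
- For $\beta<1/2$, equating $H^{-2\beta}$ with the two branches of $\mathcal N$ gives the two terms of the last row. The second dominates exactly when $\ell\le n^{4r-3}$. ∎

**Proof of Proposition 2.** For $i\ne j$, write $w_{ij}$ as a constant, plus $u_i+u_j$ with $\sum_iu_i=0$, plus a symmetric array $\tilde w$ with zero diagonal and zero row sums. Decompose $d$ likewise. Up to an additive constant, $T=T_1+T_2$, where
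$$T_1=\sum_iu_i\,y(R_i),\qquad T_2=\sum_{i\ne j}\tilde w_{ij}\,\tilde d(R_i,R_j),$$
and $y$ has zero sum. Under independence, $E(T_2\mid R_i)=0$ for every $i$, and the usual permutation moments give
$$\sigma^2=\frac{\|u\|^2\|y\|^2}{n-1}+\frac{2\|\tilde w\|^2\|\tilde d\|^2}{n(n-3)}.$$
Let $\tilde w_i$ be row $i$ of $\tilde w$, and put $\sigma_i^2=u_i^2\|y\|^2/n+\|\tilde w_i\|^2\|\tilde d\|^2/n^2$. Then $\sum_i\sigma_i^2\le\sigma^2$.

For $1\le h\le H$, take the law in Step 1 of Section D with $f(u)=\chi(Hu-h+1)/2$. It lies in $\mathcal P(1)$ and has $\omega=1/(8H)$. Let $J=J_h$ be the set of positions $i$ with $U_{(i)}$ in cell $h$, and put $k=|J|$.

Given only that an observation lies in cell $h$, its response is uniform. So shuffling $(R_i)_{i\in J}$ at random gives a uniform permutation $R'$ that is independent of $J$. Let $T'$ be the statistic computed from $R'$.

Only terms with an index in $J$ can differ between $T$ and $T'$. Put $G_{il}=\sum_{j\notin J}\tilde w_{ij}\tilde d(R'_l,R'_j)$. In either statistic, the Cauchy–Schwarz inequality bounds the absolute value of the sum of these terms by
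$$\Big\{\sum_{i\in J}u_i^2\sum_{l\in J}y(R'_l)^2\Big\}^{1/2}+\Big\{\sum_{i\in J}\|\tilde w_i\|^2\sum_{j,l\in J}\tilde d(R'_j,R'_l)^2\Big\}^{1/2}+2\Big(k\sum_{i,l\in J}G_{il}^2\Big)^{1/2}.$$
Given $R_l'$, the numbers $\tilde d(R'_l,R'_j)$ with $j\ne l$ are a random permutation of a zero-sum vector. Hence $E(G_{il}^2\mid J)\le\|\tilde w_i\|^2\|\tilde d\|^2/\{n(n-2)\}$. It follows that
$$E(|T-T'|\mid J)\le Ck\Big(\sum_{i\in J}\sigma_i^2\Big)^{1/2}.$$

The sets $J_1,\dots,J_H$ partition $\{1,\dots,n\}$, and their joint law is the same under all $H$ alternatives. The average of $E|T-T'|$ over $h$ is therefore at most
$$\frac{C\sigma}{H}\Big(E\sum_h|J_h|^2\Big)^{1/2}\le\frac{C\sigma}{H}\Big(n+\frac{n^2}H\Big)^{1/2}\le C\sigma nH^{-3/2}.$$
Some $h$ satisfies this bound. ∎

## F. Technical Lemmas

In Lemmas 1–3, $H=n/c$ and $Q=Q_{b,c}=\sum_{|I|>b}g_I(Z_I)$. Here $g_I''(z)=2$ if $|I|>c$, and $g_I''(z)=2\min\{1,(|z|-\tau_I)_+\}$ otherwise. Each $g_I''$ is 2-Lipschitz with values in $[0,2]$. We write $\Delta_i$ for the difference between the values at $B_i=1$ and $B_i=0$.

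**Lemma 1.** *The function $Q^{1/2}$ is convex and 1-Lipschitz on $[0,1]^n$. Moreover, $0\le\mu\le H$ and $|\mu'|\le CH$.*

**Proof.** The function $g^{1/2}$ vanishes for $x\le0$, equals $(x^3/3)^{1/2}$ on $[0,1]$, and equals $\{(x-1/2)^2+1/12\}^{1/2}$ for $x\ge1$. It is continuously differentiable, nondecreasing, convex and 1-Lipschitz. The first claim follows because the $\phi_I$ are orthonormal.

For i.i.d. entries, Hoeffding's inequality gives $\mathrm{pr}(|Z_I|>x)\le2e^{-2x^2}$. The $H-1$ intervals with $|I|>c$ contribute at most $H/4$ to $\mu$. Each remaining interval contributes at most
$$E(|Z_I|-\tau_I)_+^2\le e^{-2\tau_I^2}=\{|I|/(2c)\}^2,$$
and these terms sum to at most $H/2$.

Next, $\mu'=\sum_iE\Delta_iQ$. Taylor's formula and $\sum_i\phi_{I,i}=0$ give
$$\Big|\sum_i\Delta_ig_I(Z_I)\Big|\le\sup_{|z-Z_I|\le1}g_I''(z)\le2 .$$
For $|I|\le c$, the supremum vanishes unless $|Z_I|>\tau_I-1$. This event has probability at most $Ce^{-3\tau_I^2/2}\le C(|I|/c)^{3/2}$. Summing over $I$ gives $|\mu'|\le CH$. ∎

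**Lemma 2.** *Let $s\in[0,1]^n$, and suppose that its oscillations over any disjoint intervals form an admissible vector. Let $\mathcal G(H)\le\rho\le1/(4c)$ and $\theta_I=\langle\phi_I,s\rangle$. Call $I$ small if $|I|\le c$ and $|\theta_I|\le32\tau_I$. Then*
$$\sum_{I\text{ small}}\theta_I^2\le Cn\rho .$$

**Proof.** We first note that an admissible vector with all entries in $(\rho^{1/2},c^{-1/2}]$ has squared norm at most $H\rho$. If it had $H$ or more entries, then $H$ of them would give $\mathcal G(H)>\rho$. So it has fewer, and padding it with zeros proves the claim.

Let $o_I$ be the oscillation of $s$ on $I$. The maximal dyadic intervals with $o_I\le\rho^{1/2}$ are disjoint. By Parseval's identity on each of them, all intervals with $o_I\le\rho^{1/2}$ together contribute at most $n\rho$.

Now fix a length $m\le c$, with threshold $\tau$. Consider the small intervals of this length with $o_I>\rho^{1/2}$. Put
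$$A=64\tau m^{-1/2}\ge c^{-1/2},\qquad a_I=\min(o_I,A).$$
The vector $(a_I)$ is admissible, and its entries exceed $\rho^{1/2}$. Since $|\theta_I|\le m^{1/2}o_I/2$ and $|\theta_I|\le32\tau$, we have $\theta_I^2\le ma_I^2/4$.

Split $a_I$ into $N_I=\lceil a_Ic^{1/2}\rceil\le2Ac^{1/2}$ equal pieces. Because $2\rho^{1/2}\le c^{-1/2}$, every piece lies in $(\rho^{1/2},c^{-1/2}]$. The first paragraph gives $\sum_Ia_I^2/N_I\le H\rho$. Hence
$$\sum_I\theta_I^2\le\frac m4\cdot2Ac^{1/2}\cdot H\rho=32\Big\{\frac mc\log\frac{2c}m\Big\}^{1/2}n\rho .$$
The sum of these bounds over $m=c,c/2,\dots$ is at most $Cn\rho$. ∎

**Lemma 3.** *Under the assumptions of Lemma 2, with $b=2^{10}\le c$,*
$$E_sQ-\mu(\bar s)\ge\|s-\bar s\|^2/4-Cn\rho .$$

**Proof.** Put $\delta=s-\bar s$ and $F(u)=E_{\bar s+u\delta}Q$ for $0\le u\le1$. The expectation is multilinear in the success probabilities, so
$$F'=\sum_i\delta_iE\Delta_iQ,\qquad F''=\sum_{i\ne j}\delta_i\delta_jE\Delta_i\Delta_jQ .$$
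Exchanging the halves of a dyadic interval leaves $Q$ unchanged, and such exchanges generate a transitive group. At $u=0$, therefore, $E\Delta_iQ$ does not depend on $i$. Hence $F'(0)=0$.

Let $|I|=m$ and write $\phi=\phi_I$. For $i\ne j$,
$$\Delta_i\Delta_jg_I(Z_I)=\phi_i\phi_j\int_0^1\!\!\int_0^1g_I''\{Z_I+(x-B_i)\phi_i+(y-B_j)\phi_j\}\,dx\,dy .$$
The integral differs from $g_I''(Z_I)$ by at most $4m^{-1/2}$. With $\delta_I$ the restriction of $\delta$ to $I$, we also have
$$\sum_{i\ne j}\delta_i\delta_j\phi_i\phi_j=\theta_I^2-\|\delta_I\|^2/m,\qquad \Big(\sum_i|\delta_i\phi_i|\Big)^2\le\|\delta_I\|^2 .$$
So $I$ contributes at least $\theta_I^2Eg_I''(Z_I)-6m^{-1/2}\|\delta_I\|^2$ to $F''$. The sum of $6m^{-1/2}$ over powers of two $m>2^{10}$ is less than $1/2$. Taylor's formula gives
$$F(1)-F(0)\ge\sum_{|I|>b}\theta_I^2\int_0^1(1-u)E_{\bar s+u\delta}\,g_I''(Z_I)\,du-\|\delta\|^2/4 .$$

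All the integrals are nonnegative, and they equal one when $|I|>c$. Suppose that $|I|\le c$ and $I$ is not small. Since $\tau_I>0.8$, we have $|I|^{1/2}/2\ge|\theta_I|>25$, so $|I|>b$.

For such $I$ and $u\ge1/4$, the mean $u\theta_I$ of $Z_I$ exceeds $8\tau_I\ge\tau_I+5$ in absolute value. Its variance is at most $1/4$. By Chebyshev's inequality, $g_I''(Z_I)=2$ with probability at least $63/64$. The integral is therefore at least $(9/16)(63/64)>1/2$.

Finally, $\sum_I\theta_I^2=\|\delta\|^2$, so Lemma 2 completes the proof. ∎

**Lemma 4.** *For every law in $\mathcal P(\nu)$ and every integer $H\ge n$, with probability at least $1-3e^{-2\ell}$,*
$$\xi\ge\kappa(n/H)^2\{\omega-6\mathcal G(H)\}-C(\ell/n)^{1/2}.$$

**Proof.** Let $T=\sum_{i<n}|V_{[i+1]}-V_{[i]}|$. Replacing one observation changes $T$ by at most 2. By the McDiarmid and Dvoretzky–Kiefer–Wolfowitz inequalities, with the stated probability,
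$$n^{-1}\sum_{i<n}|R_{i+1}-R_i|\le ET+4(n\ell)^{1/2}.$$

Put $f_t(u)=s(t;u)-t$ on $(0,1)$ and zero elsewhere. Then $\int f_t=0$ and $\int f_t^2=v(t)$. Two independent responses with covariate values $u$ and $u'$ have mean absolute difference
$$\int_0^1\big[2t(1-t)+(1-2t)\{f_t(u)+f_t(u')\}-2f_t(u)f_t(u')\big]\,dt .$$
Sum this over adjacent pairs and take expectations. Since $E\sum_if_t(U_{(i)})=0$, the linear terms contribute at most 2. Thus $ET\le(n-1)/3+2-2\int_0^1\Gamma_t\,dt$, where
$$\Gamma_t=\binom n2\int_0^1\!\!\int_0^1(1-|u-u'|)^{n-2}f_t(u)f_t(u')\,du\,du' .$$

Define $\Psi(h)\ge0$ by
$$\Psi(h)^2=\int_{\mathbb R}\Big(\int_x^{x+h}f_t\Big)^2dx=\iint(h-|u-u'|)_+f_t(u)f_t(u')\,du\,du' .$$
Taylor's formula for $(1-x)^{n-2}$ at $x=1$ gives
$$\Gamma_t=\binom n2(n-2)(n-3)\int_0^1(1-h)^{n-4}\Psi(h)^2\,dh\ge\kappa n^4\int_0^{2/n}\Psi(h)^2\,dh .$$
By the triangle inequality, $\Psi(1/H)\le\Psi(h)+\Psi(h+1/H)$. Squaring and integrating over $0\le h\le1/n$ yields $\Gamma_t\ge\kappa n^3\Psi(1/H)^2$.

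Let $o(x)$ be the oscillation of $f_t$ on $[x,x+1/H)$. The variance of $f_t$ on this interval is at most $o(x)^2/4$, so
$$H^2\Psi(1/H)^2\ge v(t)-\frac14\int_{\mathbb R}o(x)^2\,dx .$$
Consider a shifted grid of mesh $1/H$. The squared oscillations over its cells inside $(0,1)$ sum to at most $H\mathcal G(H)$, because $H\ge n$ makes the cap in $\mathcal G$ inactive. The two boundary cells contribute at most 2.

Also $\mathcal G(H)\ge1/H$, because $\nu\ge1$. Averaging over shifts gives $\int o^2\le3\mathcal G(H)$. Hence $\Gamma_t\ge\kappa n^3H^{-2}\{v(t)-\mathcal G(H)\}$.

Since $\Gamma_t\ge0$, the first display and the bound on $ET$ give $\xi\ge6n^{-1}\int_0^1\Gamma_t\,dt-C(\ell/n)^{1/2}$. The lemma follows. ∎
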